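# Asymptotically Optimal Sparse Networks for Worst-Case Polarization with Two Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many edges a weighted undirected network on $n$ nodes needs to keep polarization low for every placement of two opposing leaders in the French-DeGroot model. Yi and Patterson showed that $O(n/\epsilon^2)$ edges suffice to stay within a factor $1+\epsilon$ of the minimum value $1/2$. We prove that $\Theta(\min\{n/\epsilon,n^2\})$ edges are necessary and sufficient for $0<\epsilon\le1$. When $\epsilon\to0$ and $\epsilon n\to\infty$, the number is $(1+o(1))\,n/(2\epsilon)$. For a fixed integer average degree $d\ge4$, the optimal worst-case polarization tends to $\frac12+\frac{d}{2(d-1)(d-2)}$ as $n\to\infty$ with $dn$ even, and networks approaching this value are nearly regular with nearly equal weights. For $2\le d\le2+\sqrt2$, the star is asymptotically optimal.

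**Keywords:** Opinion Dynamics, Network Design, Expander Graphs

## 1. Introduction

The structure of a social network determines how far two opposing sources of opinion can pull its members apart. A designer usually cannot know where these sources will appear, and links are costly. It is therefore natural to look for sparse networks that perform well wherever the sources are.

Yi and Patterson (2019) posed this problem for the French-DeGroot model. Two leaders hold the opinions $0$ and $1$, all other nodes average the opinions of their neighbors, and *polarization* is the total squared deviation of the steady state from its mean. Polarization is never below $1/2$, and the complete graph attains this value for all leader pairs. Their robust design theorem (Theorem 5.8) achieves at most $(1+\epsilon)/2$ for all pairs with $O(n/\epsilon^2)$ edges.

In this work, we replace that bound by a tight one. For $0<\epsilon\le 1$, the required number of edges has order $\min\{n/\epsilon,n^2\}$. It is asymptotic to $n/(2\epsilon)$ when $1/n\ll\epsilon\ll1$. These upper bounds come from deterministic polynomial-time constructions. We also find the exact large-$n$ optimum for every integer average degree $d\ge4$ (with $dn$ even) and every real $d\in[2,2+\sqrt2]$.

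The main step is a lower bound that allows arbitrary weights, hubs and short cycles. It follows from an inequality for the regularized Green function that is proved one edge at a time.

*Related Work:* The polarization index is due to Musco et al. (2018), who proved an $O(n/\epsilon^2)$ edge bound for a different problem in the Friedkin-Johnsen model. Their bound and that of Yi and Patterson both use the spectral sparsifiers of Batson et al. (2012). We know of no later improvement for the two-leader problem, and no earlier lower bound in terms of the edge budget.

Srivastava and Trevisan (2018) and Chen et al. (2020) bound the extreme Laplacian eigenvalues of weighted graphs, under assumptions on cycles or weighted degrees. A large eigenvalue ratio does not by itself force large polarization, so those bounds do not give ours. Johnson and Walters (2022) study a similar competition between stars and regular graphs, for the average resistance of networks of unit resistors. Like them, we connect the network to an auxiliary ground. We also use a grounded form of the identity of Foster (1949). Our use of convexity to handle irregular degrees is in the spirit of Alon et al. (2002) and Srivastava and Trevisan (2018).

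*Paper Outline:* Section 2 collects notation and cited results, and Section 3 states the problem. Section 4 proves the lower bound. Section 5 gives the constructions and the main theorems. Section 6 contains examples, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

A network $G=(V,E,w)$ is a connected simple undirected graph on $n\ge2$ nodes with positive edge weights $w_{ij}$. Its Laplacian is $L$, with pseudoinverse $L^\dagger$ and smallest positive eigenvalue $\lambda_2$. The set of neighbors of $i$ is $N_i$, and the *degree* of $i$ is $|N_i|$. We write $b_{u,v}=e_u-e_v$ and $x^+=\max\{x,0\}$. All norms are Euclidean.

### 2.2 Regular Expanders

The constructions use the following known results. The lower bound does not.

**Lemma 2.1** (Lubotzky et al. (1988)). *Let $\Delta-1$ be a prime congruent to $1$ modulo $4$, and let $\ell$ be a prime congruent to $1$ modulo $4(\Delta-1)$. There is a simple $\Delta$-regular graph on $\ell(\ell^2-1)/2$ nodes with $\lambda_2\ge\Delta-2\sqrt{\Delta-1}$, constructible in time polynomial in $\ell$.*

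For fixed $\Delta$, the ratio of consecutive orders in this family tends to $1$, by the prime number theorem for arithmetic progressions.

**Lemma 2.2** (Bollobás (1980); Friedman (2008)). *Fix integers $d\ge3$ and $g$, and fix $\eta>0$. Let $n\to\infty$ with $dn$ even. A uniformly random simple $d$-regular graph on $n$ nodes has girth greater than $g$ with probability tending to a positive constant. It has $\lambda_2\ge d-2\sqrt{d-1}-\eta$ with probability tending to $1$.*

**Lemma 2.3** (Kesten (1959)). *The Laplacian of the infinite $d$-regular tree has spectrum $[d-2\sqrt{d-1},\,d+2\sqrt{d-1}]$.*

## 3. Problem Formulation

### 3.1 System Model

Two distinct leaders $s_0$ and $s_1$ keep the states $0$ and $1$. Every other node follows
$$\dot x_i=-\sum_{j\in N_i}w_{ij}(x_i-x_j).$$
The states converge to a unique steady state $\hat x$.

### 3.2 Disagreement and Polarization

Disagreement is $\mathcal D=\hat x^TL\hat x$. Polarization is $\mathcal P=\sum_i(\hat x_i-\frac1n\sum_j\hat x_j)^2$.

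**Proposition 3.1** (Yi and Patterson (2019), Theorems 4.2 and 4.3, Lemma 4.4). *With $b=b_{s_1,s_0}$,*
$$\mathcal D(s_0,s_1)=\frac1{b^TL^\dagger b},\qquad \mathcal P(s_0,s_1)=\frac{\|L^\dagger b\|^2}{(b^TL^\dagger b)^2}\ge\frac12 .$$

We define the worst-case polarization and a convenient increasing function of it:
$$P(G)=\max_{s_0\ne s_1}\mathcal P(s_0,s_1),\qquad Q(G)=1-\frac1{2P(G)} .$$
Thus $P(G)\le(1+\epsilon)/2$ if and only if $Q(G)\le\epsilon/(1+\epsilon)$.

### 3.3 Design Problems

**Problem 3.1.** For real $d\ge2$, find the infimum $P^*(n,d)$ of $P(G)$ over networks with $n$ nodes and at most $dn/2$ edges.

**Problem 3.2.** Find the least number $m(n,\epsilon)$ of edges in a network on $n$ nodes with $P(G)\le(1+\epsilon)/2$.

Yi and Patterson also impose a budget $\sum_ew_e\le W$, and they minimize the worst case of $\rho\mathcal D+(1-\rho)\mathcal P$. As they observe, scaling the weights down leaves $\mathcal P$ unchanged and sends $\mathcal D$ to zero. The infimum in their problem is therefore $(1-\rho)P^*(n,d)$, and each construction below can be scaled to meet any budget $W>0$.

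Our answers involve
$$\gamma_d=\frac d{d^2-2d+2},\qquad P_d=\frac1{2(1-\gamma_d)}=\frac12+\frac d{2(d-1)(d-2)},$$
where $P_d$ is defined for $d>2$. For $d\ge2$, the number $\gamma_d$ decreases in $d$ and lies in $[1/d,1]$. It equals $1/2$ at $d=2+\sqrt2$.

## 4. Analysis

In this section we fix a network $G$ and write $P=P(G)$ and $Q=Q(G)$.

### 4.1 Influence Profiles

For $\delta>0$, let $M=L+\delta I$ and $R=M^{-1}$. The matrix $R$ is symmetric, and its entries are positive because $G$ is connected. Define
$$a_i=R_{ii},\qquad h_i=\frac{Re_i}{a_i},\qquad k_i=\|h_i\|^2,\qquad t_i=\delta a_i,\qquad \tau=\frac1n\sum_it_i .$$
We call $h_i$ the *influence profile* of $i$. Since $h_i(i)=1$, we have $k_i\ge1$. The number $\tau$ is the mean of $\delta/(\lambda+\delta)$ over the eigenvalues $\lambda$ of $L$. Hence a suitable $\delta$ gives any $\tau\in(1/n,1)$.

We use the maximum principle in two forms.

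- If $Mf=0$ outside a set $U$ and $f\ge0$ on $U$, then $f\ge0$ everywhere. Indeed, a negative minimum at $x\notin U$ would give $(Mf)(x)<0$.
- For $j\ne i$ we have $h_i(j)<1$. Indeed, a maximum at $j$ would give $(Mh_i)(j)>0$.

We first show that when $P<1$, the numbers $k_i$ cannot exceed $2P$ by much in total.

**Lemma 4.1.** *Let $T=(\delta R)^2$. Then $T$ is symmetric and doubly stochastic, and for all $u,v\in V$,*
$$t_u^2k_u+t_v^2k_v\le P(t_u+t_v)^2+2T_{uv}. \tag{1}$$

**Proof.** The first claim follows from $\delta R\vec1=\vec1$ and the positivity of $R$. Since $T_{uu}=t_u^2k_u$, the case $u=v$ of (1) is immediate.

For $u\ne v$, let $b=b_{u,v}$ and $\mu_j(\delta)=b^T(L+\delta I)^{-j}b$. Then $\mu_j'=-j\mu_{j+1}$, so by the Cauchy-Schwarz inequality,
$$\Big(\frac{\mu_2}{\mu_1^2}\Big)'=\frac{2(\mu_2^2-\mu_1\mu_3)}{\mu_1^3}\le0 .$$
Because $b\perp\vec1$, the ratio $\mu_2/\mu_1^2$ tends to $\mathcal P(u,v)$ as $\delta\downarrow0$. Hence $\delta^2\mu_2\le P(\delta\mu_1)^2$. Now use $\delta^2\mu_2=T_{uu}+T_{vv}-2T_{uv}$ and $0\le\delta\mu_1\le t_u+t_v$. ∎

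**Lemma 4.2.** *If $(1-P)\tau^2\ge4/n$, then $t_u\ge(1-P)\tau/4$ for all $u$, and*
$$\sum_i(k_i-2P)^+\le\frac{16}{(1-P)^2\tau^2}.$$

**Proof.** The hypothesis implies $P<1$. Using $k_u,k_v\ge1$ in (1), we get
$$(1-P)t_v^2-2t_ut_v\le2T_{uv}.$$
Averaging over $v$ gives $(1-P)\tau^2-2t_u\tau\le2/n\le(1-P)\tau^2/2$. This proves the first claim.

Next let $X_u=t_u^2(k_u-2P)$ and $U=\{u:X_u>0\}$. Since $(t_u+t_v)^2\le2(t_u^2+t_v^2)$, inequality (1) gives $X_u+X_v\le2T_{uv}$. Summing over $U\times U$ yields $2|U|\sum_{u\in U}X_u\le2|U|$. Thus $\sum_ut_u^2(k_u-2P)^+\le1$, and the second claim follows from the first. ∎

### 4.2 Influence Profiles in Sparse Networks

We now bound a weighted average of the $k_i$ from below. For an ordered pair of neighbors $(i,j)$, write
$$p=h_i(j),\qquad q=h_j(i),\qquad y_{ij}=w_{ij}a_i(1-p).$$
Here $p,q\in(0,1)$ and $a_ip=a_jq=R_{ij}$. Reversing the pair exchanges $p$ and $q$. The identity $(MR)_{ii}=1$ reads
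$$\sum_{j\in N_i}y_{ij}=1-t_i. \tag{2}$$
Summed over $i$, this is the grounded form of Foster's identity. Define
$$c_i=\sum_{j\in N_i}y_{ij}\,\frac{q(1+p)}{1+pq},$$
where $p$ and $q$ refer to the pair $(i,j)$. Since $q(1+p)\le1+pq$, equation (2) gives $0\le c_i\le1$.

**Lemma 4.3.** *We have $\sum_ik_i(1-c_i)\ge n$. Moreover, for every edge $e=\{i,j\}$, the number*
$$\theta_e=\frac{w_{ij}a_i(1-pq)}q=\frac{w_{ij}a_j(1-pq)}p$$
*lies in $(0,1]$.*

**Proof.** The vector $f=h_j-qh_i$ satisfies $f(i)=0$ and $f(j)=1-pq$, and $Mf=0$ outside $\{i,j\}$. Hence $f\ge0$. Evaluating $Mf$ at $i$ gives
$$\frac q{a_i}=\sum_{x\in N_i}w_{ix}f(x)\ge w_{ij}(1-pq),$$
so $\theta_e\le1$.

By symmetry, $h_i-ph_j\ge0$. The inner product of these two nonnegative vectors is nonnegative, which means
$$(1+pq)\,h_i^Th_j\ge qk_i+pk_j. \tag{3}$$

The identity $RMe_i=e_i$ can be written as $e_i=t_ih_i+\sum_{j\in N_i}w_{ij}(a_ih_i-a_jh_j)$. Taking its inner product with $h_i$, and separately multiplying (2) by $k_i$, we get
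$$1=t_ik_i+\sum_{j\in N_i}w_{ij}(a_ik_i-a_jh_i^Th_j),\qquad k_i=t_ik_i+\sum_{j\in N_i}w_{ij}(a_i-a_jq)k_i .$$
Subtracting and applying (3) gives
$$k_i-1=\sum_{j\in N_i}w_{ij}a_j(h_i^Th_j-qk_i)\ge\sum_{j\in N_i}\frac{w_{ij}a_jp\,(k_j-q^2k_i)}{1+pq}.$$

Sum this over all nodes. The edge $\{i,j\}$ appears once at each endpoint, and its total contribution to the coefficient of $k_i$ on the right is
$$\frac{w_{ij}(a_iq-a_jpq^2)}{1+pq}=\frac{w_{ij}a_iq(1-p^2)}{1+pq}=y_{ij}\frac{q(1+p)}{1+pq}.$$
Therefore $\sum_i(k_i-1)\ge\sum_ic_ik_i$. ∎

The edge budget enters through the function
$$\psi(s)=\frac{s^2}{1+(1-s)^2},\qquad 0\le s\le1 .$$
With $z=1-s$, we have $\psi(s)=1-2z/(1+z^2)$ and $\psi''(s)=4z(3-z^2)/(1+z^2)^3$. So $\psi$ is strictly convex, and $\psi(0)=0$.

**Lemma 4.4.** *If $d\ge2$ and $|E|\le dn/2$, then $\sum_ic_i\ge\gamma_d(1-4\tau)n$.*

**Proof.** For an edge $e=\{i,j\}$, put
$$\sigma_e=\frac{p+q-2pq}{1-pq},\qquad F_e=\frac{p^2+q^2-2p^2q^2}{1-p^2q^2}.$$
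Since $y_{ij}=\theta_eq(1-p)/(1-pq)$, we have $y_{ij}+y_{ji}=\theta_e\sigma_e$, and $e$ contributes $\theta_eF_e$ to $c_i+c_j$.

Let
$$z=1-\sigma_e=\frac{(1-p)(1-q)}{1-pq}\in(0,1),\qquad \zeta=\frac{(1-p)(1-q)}{(1+p)(1+q)} .$$
Direct calculation gives
$$1-F_e=\frac{2z}{1+\zeta},\qquad \frac{z^2}{\zeta}=1-\frac{(p-q)^2}{(1-pq)^2}.$$
Hence $F_e\ge\psi(\sigma_e)$, with equality exactly when $p=q$. By convexity and $\psi(0)=0$,
$$\sum_ic_i=\sum_e\theta_eF_e\ge\sum_e\theta_e\psi(\sigma_e)\ge\sum_e\psi(\theta_e\sigma_e). \tag{4}$$

Put $\alpha=1-\tau$. By (2), $\sum_e\theta_e\sigma_e=\alpha n$. Jensen's inequality, and the fact that $x\psi(\alpha n/x)$ is nonincreasing in $x$, give
$$\frac1n\sum_ic_i\ge\frac d2\,\psi\Big(\frac{2\alpha}d\Big)=\frac{\alpha^2d}{(d-\alpha)^2+\alpha^2}.$$
Since $d-\alpha\le(1+\tau)(d-1)$ and $\alpha\le1$, the right side is at least $\gamma_d\big(\frac{1-\tau}{1+\tau}\big)^2\ge\gamma_d(1-4\tau)$. ∎

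### 4.3 A Lower Bound for Polarization

Combining the two estimates gives a bound valid for every $n$.

**Theorem 4.5.** *Let $d\ge2$ be real. Every network with $n$ nodes and at most $dn/2$ edges satisfies*
$$Q\ge\min\{\tfrac12,\gamma_d\}-20n^{-1/5}. \tag{5}$$
*If $d\ge4$, it also satisfies*
$$Q\ge\gamma_d\big(1-40(d/n)^{1/3}\big). \tag{6}$$

**Proof.** Lemma 4.3 and $0\le c_i\le1$ give
$$n\le2P\Big(n-\sum_ic_i\Big)+\sum_i(k_i-2P)^+ .$$
Dividing by $2Pn$ and using $2P\ge1$, we obtain
$$Q\ge\frac1n\sum_ic_i-\frac1n\sum_i(k_i-2P)^+. \tag{7}$$
We claim that if $P<1$, then for every number $\tau>0$,
$$Q\ge\gamma_d(1-4\tau)-\frac{16}{n(1-P)^2\tau^2}. \tag{8}$$
If $\tau\ge1/4$ or $(1-P)\tau^2<4/n$, the right side is negative and (8) is trivial. Otherwise $\tau\in(1/n,1)$, so it arises from some $\delta$. Then (8) follows from (7) and Lemmas 4.2 and 4.4.

To prove (5), note that $P\ge1-n^{-1/5}$ implies $Q\ge\frac12-n^{-1/5}$. If instead $P<1-n^{-1/5}$, apply (8) with $\tau=n^{-1/5}$.

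To prove (6), note that $P>5/6$ implies $Q>2/5=\gamma_4\ge\gamma_d$. If instead $P\le5/6$, apply (8) with $\tau=6(d/n)^{1/3}$. The subtracted term is then at most $\frac{16}d(d/n)^{1/3}\le16\gamma_d(d/n)^{1/3}$. ∎

## 5. Optimizing Worst-Case Polarization

We now match Theorem 4.5 with graphs whose weights are all equal.

### 5.1 Network Design for Large Degree

The order $n/\epsilon$ can already be reached by sharpening the sparsifier argument. If the positive eigenvalues of $L$ are within a factor $\chi$ of each other, the Kantorovich inequality gives $2P\le(1+\chi)^2/(4\chi)$. With the sparsifiers of Batson et al. (2012), this yields about $4n/\epsilon$ edges. The next lemma lets us remove the remaining factor of $8$.

**Lemma 5.1.** *An unweighted network with degrees in $[d_{\min},d_{\max}]$ satisfies*
$$Q(G)\le\frac{d_{\max}+(d_{\max}-d_{\min})^2/4}{\lambda_2^2}.$$

**Proof.** Let $b=b_{u,v}$. For any real $c$, Proposition 3.1 gives
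$$2-\frac1{\mathcal P(u,v)}=\min_{x\in\mathbb R}\|b-xL^\dagger b\|^2\le\|L^\dagger(L-cI)b\|^2\le\frac{\|(L-cI)b\|^2}{\lambda_2^2}.$$
Take $c=b^TLb/2$. Then $(L-cI)b$ equals $(|N_u|-|N_v|)/2$ at both $u$ and $v$. Its other entries lie in $\{0,\pm1\}$, and at most $2d_{\max}$ of them are nonzero. ∎

**Lemma 5.2.** *For every $\eta>0$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given $n$ and $d$ with $C\le d\le n/C$, it returns an unweighted network on $n$ nodes with maximum degree at most $d$ and $Q(G)\le(1+\eta)/d$.*

**Proof.** Fix $\xi\in(0,1/4)$ with $(1+\xi)/(1-4\xi)^2\le1+\eta$. Fix $\Delta$ as in Lemma 2.1 with $2\sqrt{\Delta-1}\le\xi\Delta$. Take $C\ge\Delta^2/\xi$ sufficiently large. Since $n/d\ge C$ and consecutive orders have ratio tending to $1$, Lemma 2.1 supplies a graph $H$ whose order $N$ satisfies
$$(1-2\xi)d\le\Delta n/N\le(1-\xi)d .$$
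Let $\nu=\lfloor n/N\rfloor$. Since $2\Delta\le\xi d$, we have
$$\Delta(\nu+1)\le d,\qquad \Delta(\nu-1)\ge(1-3\xi)d .$$
In particular $N\le n$, so $H$ can be found in polynomial time.

Partition $V$ into $N$ groups of size $\nu$ or $\nu+1$, indexed by the nodes of $H$. Join two nodes exactly when their groups are adjacent in $H$. All degrees then lie in $[\Delta\nu,\Delta(\nu+1)]$.

A vector supported on one group and summing to zero is an eigenvector of $L$, with eigenvalue at least $\Delta\nu$. The orthogonal complement of these vectors consists of the vectors that are constant on groups. Let $x\perp\vec1$ be such a vector, with group values $z_1,\dots,z_N$ of mean $\bar z$. Then
$$x^TLx\ge\nu^2(1-\xi)\Delta\sum_i(z_i-\bar z)^2\ge\frac{\nu^2(1-\xi)\Delta}{\nu+1}\|x-\bar z\vec1\|^2\ge(1-\xi)\Delta(\nu-1)\|x\|^2 .$$
Thus $\lambda_2\ge(1-4\xi)d$. The numerator in Lemma 5.1 is at most $d+\Delta^2/4\le(1+\xi)d$, and the result follows. ∎

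### 5.2 Network Design for Fixed Degree

**Lemma 5.3.** *Fix an integer $d\ge3$ and $\lambda>0$. If $G_n$ are unweighted $d$-regular networks with $\lambda_2\ge\lambda$ and girth tending to infinity, then $\limsup P(G_n)\le P_d$.*

**Proof.** We first compute on the infinite $d$-regular tree. Its Laplacian $L_\infty$ is invertible by Lemma 2.3. Put
$$\beta=\frac1{d-1},\qquad a=\frac1{d(1-\beta)},\qquad \kappa=\frac{1+\beta^2}{1-\beta}=2P_d .$$
The vector $g_u(x)=a\beta^{\operatorname{dist}(u,x)}$ satisfies $L_\infty g_u=e_u$ and $\|g_u\|^2=a^2\kappa$.

Let $u$ and $v$ be at distance $\ell\ge1$, and group the nodes by their nearest point on the path from $u$ to $v$. The group of each endpoint contributes $a^2\beta^\ell/(1-\beta)$ to $g_u^Tg_v$. The group of each interior point contributes $a^2\beta^\ell(1+\beta)$. Hence $g_u^Tg_v=a^2\beta^\ell(\kappa+\ell(1+\beta))$. For $b=b_{u,v}$, this gives
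$$\frac{b^TL_\infty^{-2}b}{(b^TL_\infty^{-1}b)^2}=\frac{\kappa(1-\beta^\ell)-\ell(1+\beta)\beta^\ell}{2(1-\beta^\ell)^2}\le\frac\kappa2. \tag{9}$$
The inequality holds because $\kappa(1-\beta^\ell)\le\ell(1+\beta^2)\le\ell(1+\beta)$.

The spectrum of $L_\infty$ and the positive Laplacian eigenvalues of all $G_n$ lie in one interval $[\lambda',2d]$ with $\lambda'>0$. On this interval, $1/x$ and $1/x^2$ are uniform limits of polynomials. Let $f$ be a polynomial, and suppose the girth of $G_n$ exceeds $2\deg f+1$. Then balls of radius $\deg f$ are trees, so $b_{u,v}^Tf(L)b_{u,v}$ equals the corresponding quantity for two tree nodes at the same distance.

It follows that $b^TL^\dagger b$ and $\|L^\dagger b\|^2$ differ from their tree values by $o(1)$, uniformly over all pairs. Both are bounded, and $b^TL^\dagger b\ge1/d$. The lemma now follows from (9). ∎

### 5.3 Optimal Polarization and Number of Edges

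We can now state the answers to the two design problems.

**Theorem 5.4.** *Let $n\to\infty$.*

*(a) If $d\to\infty$ and $d=o(n)$, then $P^*(n,d)=\frac12+\frac{1+o(1)}{2d}$.*

*(b) If $d\ge4$ is a fixed integer and $dn$ is even, then $P^*(n,d)\to\frac12+\frac d{2(d-1)(d-2)}$.*

*(c) If $d\in[2,2+\sqrt2]$ is fixed, then $P^*(n,d)\to1$, and the star attains this limit.*

**Proof.** Part (a) follows from (6) and Lemma 5.2.

In (b), the lower bound is (6). By Lemma 2.2, there are $d$-regular graphs of all large admissible orders with $\lambda_2\ge(d-2\sqrt{d-1})/2$ and girth tending to infinity. Lemma 5.3 gives the upper bound.

In (c), we have $\gamma_d\ge1/2$, so (5) gives $P^*(n,d)\ge1-o(1)$. In the unweighted star, two leaves as leaders give $\mathcal P=1/2$. If the center is a leader, all followers adopt its opinion, so $\mathcal P=1-1/n$. ∎

The next theorem is the tight form of Theorem 5.8 of Yi and Patterson (2019).

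**Theorem 5.5.**

*(a) Uniformly for $n\ge2$ and $0<\epsilon\le1$,*
$$m(n,\epsilon)=\Theta(\min\{n/\epsilon,\,n^2\}).$$
*A deterministic polynomial-time algorithm attains this order.*

*(b) If $\epsilon\to0$ and $\epsilon n\to\infty$, then*
$$m(n,\epsilon)=(1+o(1))\frac n{2\epsilon}.$$
*In this regime, for each fixed $\eta>0$, a deterministic polynomial-time algorithm attains $(1+\eta+o(1))\,n/(2\epsilon)$ edges or fewer.*

*(c) Fix $0<\epsilon<1$, and let $d_\epsilon$ be the larger root of $\epsilon(d-1)(d-2)=d$. As $n\to\infty$ through even values,*
$$d_\epsilon-o(1)\le\frac{2m(n,\epsilon)}n\le\lfloor d_\epsilon\rfloor+1 .$$

**Proof.** (a) Let $C$ be the constant of Lemma 5.2 for $\eta=1$, and let $d=\max\{C,4/\epsilon\}$. If $d\le n/C$, that lemma gives $Q\le\epsilon/2\le\epsilon/(1+\epsilon)$. Otherwise we use the complete graph, which then has at most $Cdn/2$ edges. In both cases the number of edges is $O(n/\epsilon)$ and at most $n^2$.

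Conversely, suppose $P(G)\le(1+\epsilon)/2$, and put $d=\max\{4,2|E|/n\}$. Either $d\ge n/80^3$, or (6) gives $\epsilon\ge Q\ge1/(2d)$. Since $|E|\ge n-1\ge n/2$, we have $|E|\ge dn/8$. This proves the lower bound.

(b) Fix $\eta\in(0,1)$. For the upper bound, apply Lemma 5.2 with $d=(1+\eta)(1+\epsilon)/\epsilon$. For the lower bound, take $d=(1-\eta)/\epsilon$. By (6), every network with at most $dn/2$ edges has $Q\ge(1-o(1))/d$, which eventually exceeds $\epsilon$.

(c) We have $d_\epsilon>2+\sqrt2$ and $\gamma_{d_\epsilon}=\epsilon/(1+\epsilon)<1/2$. For each fixed $d\in[2,d_\epsilon)$, inequality (5) shows that $dn/2$ edges are too few when $n$ is large. The integer $d=\lfloor d_\epsilon\rfloor+1$ is at least $4$ and has $P_d<(1+\epsilon)/2$, so Theorem 5.4(b) gives the upper bound. ∎

### 5.4 Structure of Optimal Networks

The equality cases in Section 4 show which networks can approach the lower bound.

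**Theorem 5.6.** *Fix a real $d>2+\sqrt2$. Suppose that, along a sequence $n\to\infty$, networks $G_n$ with $n$ nodes and at most $dn/2$ edges satisfy $P(G_n)\to P_d$. Then $d$ is an integer, and all but $o(n)$ nodes have degree $d$. Moreover, there are numbers $\omega_n$ such that all but $o(n)$ edges have weight $(1+o(1))\omega_n$.*

**Proof.** Choose $\delta$ so that $\tau=n^{-1/4}$. Since $P_d<1$, Lemma 4.2 gives $\sum_i(k_i-2P)^+=O(\sqrt n)$. By (7) and Lemma 4.4, $\sum_ic_i=\gamma_dn+o(n)$.

Let $\Lambda$ be the tangent line to $\psi$ at $2/d$. Since $\Lambda(0)<0$ and $\sum_e\theta_e\sigma_e=(1-\tau)n$,
$$\sum_e\Lambda(\theta_e\sigma_e)\ge\tfrac{dn}2\,\psi(2/d)-o(n)=\gamma_dn-o(n).$$
Comparing with (4), the nonnegative quantities
$$\psi(\theta_e\sigma_e)-\Lambda(\theta_e\sigma_e),\qquad \theta_e\psi(\sigma_e)-\psi(\theta_e\sigma_e),\qquad \theta_e\big(F_e-\psi(\sigma_e)\big)$$
sum to $o(n)$ over all edges. So they are uniformly $o(1)$ outside a set of $o(n)$ edges. Call the remaining edges *good*.

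We apply compactness on the good edges. By strict convexity, the first quantity forces $\theta_e\sigma_e\to2/d$, and the second then forces $\theta_e\to1$. Since $p,q\le\sigma_e$, both $p$ and $q$ stay away from $1$, so the third forces $p-q\to0$. Hence $p,q\to1/(d-1)$ and $y_{ij}\to1/d$.

All but $o(n)$ nodes meet only good edges and have $t_i=o(1)$. By (2), their degrees tend to $d$. Thus $d$ is an integer, and these nodes have degree $d$ for large $n$. They also have $c_i\to\gamma_d<1$.

It remains to compare the weights. By Lemma 4.3,
$$\sum_i(2P-k_i)^+(1-c_i)\le2P\Big(n-\sum_ic_i\Big)-n+\sum_i(k_i-2P)^+=o(n).$$
So $k_i\ge2P-o(1)$ for all but $o(n)$ nodes. Fix one such node $u$. Since $T$ is stochastic, all but $o(n)$ such nodes $v$ also have $T_{uv}\le n^{-3/4}=o(\tau^2)$. For these $v$, inequality (1) and the bound $t_u\ge(1-P)\tau/4$ give $(t_u-t_v)^2=o(t_u^2+t_v^2)$. That is, $a_v=(1+o(1))a_u$.

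All but $o(n)$ edges are incident to nodes of degree $d$ with all these properties. On such edges, $w_{ij}=\theta_eq/(a_i(1-pq))$ equals $(1+o(1))\omega_n$, where $\omega_n=(d-1)/(d(d-2)a_u)$. ∎

## 6. Examples

For $d=4,5,6$, the limits in Theorem 5.4(b) are $5/6$, $17/24$ and $13/20$. For $d=3$, the same formula gives $5/4$, which is worse than the star.

Now take $\epsilon=0.1$, so that $d_\epsilon=12.84\ldots$. For large even $n$, a suitable $13$-regular graph keeps polarization within ten percent of $1/2$ for all leader pairs. No weighted network of average degree at most $12.8$ does so. Lemmas 5.4 and 5.5 of Yi and Patterson (2019) certify the same guarantee at an average degree of about $14{,}000$.

The last example shows that the condition $d=o(n)$ cannot be dropped from Theorem 5.4(a).

**Proposition 6.1.** *For even $n\ge4$, the unweighted complete bipartite graph $K_{n/2,n/2}$ has $P=\frac12+\frac{n-2}{4(n-1)^2}$.*

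**Proof.** If the leaders are on the same side, all followers have state $1/2$, so $\mathcal P=1/2$. Otherwise, by symmetry, the followers on the side of $s_1$ have state $\frac12-x$, and the other followers have state $\frac12+x$. The averaging equation is $\frac n2x=\frac12-(\frac n2-1)x$. Hence $x=1/(2(n-1))$ and $\mathcal P=\frac12+(n-2)x^2$. ∎

Here $d=n/2$, and $P-\frac12$ is asymptotic to $1/(8d)$ rather than $1/(2d)$.

## 7. Conclusion

We have determined the order of the number of edges needed to keep two-leader polarization within a factor $1+\epsilon$ of its minimum, for all $0<\epsilon\le1$. We have also found the leading constant when $1/n\ll\epsilon\ll1$. For integer average degree $d\ge4$ and $dn$ even, regular expanders of large girth are asymptotically optimal among all weighted networks.

Two cases remain open. For noninteger $d>2+\sqrt2$, Theorems 4.5 and 5.6 give $\liminf_nP^*(n,d)>P_d$, but we do not know the value. For $d$ proportional to $n$, we do not know the sharp constant.
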